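# What State-Price Densities Can Miss: A Sharp Bound When Option Prices Are Smooth Functions of n State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an asset's state-price density (SPD) is, at every date and maturity, a fixed function of $n$ locally bounded state variables, the price included. Suppose also that this function is smooth and diffusive at zero maturity, as it is when implied volatility is smooth there, and that the short-dated smile reveals the state. We prove that no-arbitrage then rules out jumps in the state and determines its risk-neutral drift and covariance up to at most $(n-1)(n-2)/2$ adapted processes. The bound is attained for every $n$. European options on $n$ independent square-root stocks with distinct volatility parameters, and on their index, have the same pricing formulas at all dates as in a market driven by only two Brownian motions. For $n\ge3$, these options can fail to price forward-start options on the index even when the physical law of all prices is known.

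---

Breeden and Litzenberger (1978) showed that European options reveal the Arrow-Debreu prices of an asset's terminal value. Aït-Sahalia and Lo (1998) turned this into an empirical method by treating the state-price density (SPD) as a fixed function of a few state variables and estimating that function from many dates at once. One of their aims was to value complex securities without specifying price dynamics, and they described SPDs as sufficient statistics for pricing.

Many complex securities depend on the price at several dates, however, and an SPD describes only one. The SPDs observed on a single day are known to be insufficient for such claims. The SPD *function* contains much more, because it also says what options will cost in every future state. Suppose that it were known exactly. How much of the pricing measure could still be unknown, and how much room would remain for an omitted variable that matters for other securities?

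We give a sharp answer under two assumptions: the function is smooth and diffusive at zero maturity, and the short-dated smile reveals its $n$ state variables. The state must be locally bounded, but it need not be Markov, continuous, or a semimartingale. Investors may have any amount of further information.

First, the state cannot jump, and the SPD function imposes at least $2n-1$ independent linear restrictions on its covariance matrix. The covariance then determines the drift. At most

$$\frac{n(n+1)}2-(2n-1)=\frac{(n-1)(n-2)}2$$

quantities are left open. This number is zero with one factor besides the price, and one with two factors.

Second, the bound is attained for every $n$ by an index of Cox and Ross (1976) square-root stocks. Index options reveal each stock price in this market. Yet even with all single-stock options added, the pricing formulas cannot distinguish $n$ independent sources of risk from two. For suitable large indices, they allow almost any positive correlation between the index and its variance.

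Third, the time series does not close the gap. For every $n\ge3$ we construct equivalent pricing measures under which all these options have identical price paths, while a forward-start option on the index has different prices.

Section I states the bound and relates it to earlier work. Section II studies the index, and Section III considers stochastic-volatility models. Section IV concludes. The proofs of the theorems are in the Appendix.

## I. SPD Functions and the Markets Behind Them

### A. Markets

We work with futures prices and a zero interest rate. The state $z$ ranges over an open convex set $U\subset\mathbb R^n$. Its first coordinate $x$ is the log price or, when more convenient, the price itself.

An *SPD function* $f$ assigns to each state $z$ and maturity $\tau\ge0$ a probability law $f(z,\tau;\cdot)$ for the terminal value of $x$, with $f(z,0;\cdot)=\delta_x$. A payoff $g\in C_c^\infty(\mathbb R)$ has the price

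$$H(z,\tau;g)=\int g(\xi)\,f(z,\tau;d\xi).$$

A *market* is a filtered space $(\Omega,\mathcal F_t,Q)$ satisfying the usual conditions, together with an adapted càdlàg process $Z$ whose first coordinate is $x_t$. Absence of arbitrage means that prices are conditional expectations under $Q$.

Let $\zeta$ be a stopping time such that $Z_{t\wedge\zeta}$ stays in a compact subset of $U$. The market *has SPD function $f$ up to $\zeta$* if, for all $g$ and $T$,

$$E[g(x_T)\mid\mathcal F_t]=H(Z_t,T-t;g),\qquad t\le T\wedge\zeta. \tag{1}$$

It has SPD function $f$ *at all dates* if this holds along a sequence of such stopping times increasing to infinity. This is the sense in which the state is locally bounded.

### B. Two Assumptions

**Assumption 1 (smooth and diffusive).**

(a) Each $H(\cdot,\cdot;g)$ is $C^\infty$ on $U\times[0,\infty)$. Its Taylor series in $\tau$ at $\tau=0$ depends only on the values of $g$ near $x$.

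(b) Let $M_m(z,\tau)$ be this series when $g(\xi)=\xi^m$ near $x$, and define the formal series

$$M(z)=\sum_{m\ge0}M_m(z,\tau)\frac{u^m}{m!},\qquad K(z)=\log M(z)=\sum_{j\ge0}K_j(z,u)\,\tau^j. \tag{2}$$

Then $K_j$ is a polynomial in $u$ of degree at most $j+1$.

Part (b) says that the $m$th cumulant of the SPD, truncated near the money, is of order $\tau^{m-1}$. Let $c_j(z)$ be the coefficient of $u^{j+1}$ in $K_j$. We have $K_0=ux$ and $c_0=x$. The spot variance is $2c_1$, and $c_2$ and $c_3$ govern short-dated skewness and kurtosis.

**Assumption 2 (the short-dated smile reveals the state).** The functions $c_0,c_1,\dots$ separate the points of $U$, and their gradients span $\mathbb R^n$ at every point.

Assumption 1 holds in two familiar settings. The first is the semiparametric specification of Aït-Sahalia and Lo, with smoothness required down to zero maturity.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

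*(a) The coordinate $x$ is the log price, and option prices are given by the Black-Scholes formula with a positive implied volatility $\sigma(z,\xi,\tau)$ that is $C^\infty$ on $U\times\mathbb R\times[0,\infty)$, where $\xi$ is the log strike.*

*(b) The SPDs are the laws of $x$ under a time-homogeneous continuous strong Markov process whose generator on $U$ is elliptic with smooth coefficients.*

*In case (a), Assumption 2 is unchanged if the $c_j$ are replaced by $x$ and the at-the-money smile coefficients $\partial_\xi^j\sigma(z,x,0)$, $j\ge0$.*

### C. The Bound

Let $\mathcal A(z)$ be the set of pairs $(\beta,\alpha)$, with $\beta\in\mathbb R^n$ and $\alpha$ a symmetric matrix, such that

$$\partial_\tau H=\beta'\nabla H+\tfrac12\operatorname{tr}(\alpha\nabla^2H)\quad\text{at }z,\ \text{for all }g\text{ and all }\tau\ge0. \tag{3}$$

This set is either empty or an affine space, and it is computed from the SPD function alone.

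**Theorem 1.** *Let $f$ satisfy Assumptions 1 and 2.*

*(i) In any market with SPD function $f$ up to $\zeta$, the stopped state is a continuous Itô process. Its drift and covariance rates satisfy $(\beta_t,\alpha_t)\in\mathcal A(Z_t)$ for almost every $(t,\omega)$ with $t<\zeta$.*

*(ii) Conversely, every continuous $U$-valued Itô process with a nonrandom initial value and $(\beta_t,\alpha_t)\in\mathcal A(Z_t)$ has SPD function $f$ at all dates.*

*(iii) Within $\mathcal A(z)$, the matrix $\alpha$ determines $\beta$, and*

$$\dim\mathcal A(z)\le\frac{(n-1)(n-2)}2. \tag{4}$$

*(iv) If equality holds in (4) and some element of $\mathcal A(z)$ has $\alpha$ positive semidefinite, then some element has $\alpha$ positive semidefinite of rank at most two.*

Parts (i) and (ii) describe all the markets that share an SPD function. An omitted variable can act only by selecting a point of $\mathcal A(Z_t)$.

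**Corollary 1.** *Let $f$ satisfy Assumptions 1 and 2.*

*(a) Let $n\le2$. Then $f$ determines the drift and covariance as functions of the state. Suppose that this covariance is nonsingular wherever it is positive semidefinite. Then in any market with SPD function $f$ at all dates, $f$ and $Z_0$ determine the price of every bounded claim on the path of $Z$.*

*(b) Let $n=3$. At any state where $\nabla c_0$ and $\nabla c_1$ are independent, $f$ and the variance rate of the spot variance together determine the drift and covariance.*

### D. Comparisons with Other Approaches

#### D.1 Models That Agree at One Date

Gyöngy (1986), Hamza and Klebaner (2007), and Albin (2008) construct different processes with the same marginal laws. Such processes agree on today's option prices but generally have different pricing formulas tomorrow. Condition (1) requires the same formulas at every date.

#### D.2 Dynamics Implied by the Smile

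For a state already known to be an Itô process, (3) is a drift restriction of the kind studied by Schönbucher (1999) and, for yield curves, by Filipović (2001). Its leading term is a form of the eikonal equation of Berestycki, Busca, and Florent (2004). Durrleman (2010) relates the shape of the short-dated smile to the spot dynamics, and Carr and Wu (2003) use short-dated options to detect price jumps.

Aït-Sahalia, Li, and Li (2021) recover one-factor stochastic-volatility models nonparametrically from the smile. Tchoneteck, Zhang, and Viens (2026) give a recent parametric result. Corollary 1(a) is close to this work. What Theorem 1 adds is the exclusion of jumps in every state variable and a sharp count in every dimension.

#### D.3 Spanning

Davis and Obłój (2008) and Schwarz (2017) show that options complete a diffusion market under rank conditions. Armstrong and Ionescu (2023) replicate exotic claims when all deltas and gammas can be matched. Theorem 1 bounds the number of gammas that European options can fail to match.

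When the state is the entire option surface, as in Kallsen and Krühner (2015), its volatility is an input to the model. Our question is how much of that freedom survives with $n$ state variables. Theorem 4 below is an equity-option counterpart of the unspanned volatility found in bond markets by Collin-Dufresne and Goldstein (2002).

The algebraic tools are classical. The count in Appendix III is Castelnuovo's bound for quadrics containing a curve (see Harris (1982)). Its equality case is a linear version of Vosper's theorem (see Bachoc, Serra, and Zémor (2017)). We also use the Gram-matrix description of sums of squares (Choi, Lam, and Reznick (1995)). Cumulant recursions like (A1) appear in Alòs, Gatheral, and Radoičić (2020).

## II. An Index That Attains the Bound

### A. Two Sources of Risk, or n?

Fix distinct positive numbers $\gamma_1,\dots,\gamma_n$ and positive initial prices. In the *benchmark market*,

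$$dS_i=\sqrt{2\gamma_iS_i}\;dB_i,\qquad i=1,\dots,n, \tag{5}$$

where the $B_i$ are independent Brownian motions and zero is absorbing. The index is $x=\sum_iS_i$. After a linear change of coordinates, the state is the vector $S$ and $U$ is the open positive orthant.

Let $D(S)=\operatorname{diag}(2\gamma_iS_i)$. Let $\mathcal N$ be the space of symmetric matrices of the form

$$A_{ij}=(\gamma_i-\gamma_j)J_{ij},\qquad J'=-J,\qquad \sum_jJ_{ij}=0\ \text{ for all }i. \tag{6}$$

Its dimension is $n(n-1)/2-(n-1)=(n-1)(n-2)/2$.

Call a market *admissible* if $S$ is a nonnegative continuous local martingale whose covariance rate lies in $D(S_t)+\mathcal N$. The element of $\mathcal N$ may depend on the past and on outside information.

**Theorem 2.**

*(i) The benchmark SPD function of the index satisfies Assumptions 1 and 2, and $\mathcal A(S)=\{0\}\times(D(S)+\mathcal N)$. Equality therefore holds in (4) for every $n$ and every state in $U$.*

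*(ii) In every admissible market, all European options on the index and on each stock are priced by the benchmark formulas, at every date, strike, and maturity.*

*(iii) For every $n$ there is an admissible market in which $S$ solves a stochastic differential equation driven by two Brownian motions.*

Take, for example, $n=3$, $2\gamma_i=i$, and $S=(1,1,1)'$. The compatible covariance matrices are

$$\begin{pmatrix}1&\theta&-2\theta\\ \theta&2&\theta\\ -2\theta&\theta&3\end{pmatrix}.$$

The determinant is $6-12\theta^2-4\theta^3$, so $\theta$ ranges from about $-0.83$ to $0.64$. The correlation of the first and third stocks can thus lie anywhere from about $-0.74$ to $0.96$ without affecting any of these option prices.

### B. The Correlation of Price and Variance

The ambiguity also affects the dynamics of the index itself. In every admissible market the index has variance rate $v=2\sum_i\gamma_iS_i$. The instantaneous correlation of $x$ and $v$ is the kind of parameter usually calibrated to the smile.

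**Theorem 3.** *Let $\gamma_i=1+i/n$ and $S_i(0)=1/(n\gamma_i)$. For every $\rho\in(0,1)$ and all sufficiently large $n$, there is an admissible market, with covariance a continuous function of $S$, in which the initial instantaneous correlation of $x$ and $v$ is $\rho$.*

### C. Unspanned Risk

An econometrician can estimate current covariances from high-frequency returns. This does not reveal how the market prices their future changes.

**Theorem 4.** *Let $n\ge3$ and $T,h>0$. There are two equivalent measures on one filtered space that make the same process $S$ admissible, but give different prices to a forward-start call $(x_{T+h}-x_T-X)^+$ for some $X\in\mathbb R$.*

By Theorem 2(ii), every stock, single-stock option, and index option has the same price path under both measures. Take any measure equivalent to them as the physical one. Even complete knowledge of that measure and of all these price processes leaves the forward-start call with more than one arbitrage-free price.

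## III. Stochastic-Volatility Models

The same phenomenon occurs when returns do not depend on the price level. Consider the multifactor Heston model (see Christoffersen, Heston, and Jacobs (2009)), in which $x$ is the log price:

$$dx=-\tfrac12\sum_jy_j\,dt+\sum_j\sqrt{y_j}\,dB_j,\qquad dy_j=(m_j-\kappa_jy_j)\,dt+\nu_j\sqrt{y_j}\,d\tilde B_j.$$

The pairs $(B_j,\tilde B_j)$ are independent, with correlations $\rho_j\in(-1,1)$ within pairs, and $2m_j\ge\nu_j^2>0$. Put $r_j=\rho_j\nu_j$ and $\omega_j=(\nu_j^2-r_j^2)^{1/2}$. For imaginary $u$, the characteristic function is $\exp(\phi+ux+\sum_j\psi_jy_j)$, where $\phi$ does not depend on the state and

$$\frac{u^2-u}{\psi_j}=\kappa_j-r_ju+d_j\coth\frac{d_j\tau}2,\qquad d_j^2=\kappa_j^2+(\nu_j^2-2\kappa_jr_j)u-\omega_j^2u^2. \tag{7}$$

Take two factors with $\omega_1=\omega_2$ and $r_1\ne r_2$. Assumption 2 holds because $c_1=(y_1+y_2)/2$ and $c_2=(r_1y_1+r_2y_2)/4$. Suppose that either

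$$\kappa_1=\kappa_2=\frac{r_1+r_2}2\qquad\text{or}\qquad\kappa_1=-\kappa_2=\frac{r_1-r_2}2.$$

In both cases $d_1^2=d_2^2$. Subtracting the two equations (7) gives

$$(u-e)(\psi_2-\psi_1)=(r_2-r_1)\psi_1\psi_2,$$

with $e=1$ in the first case and $e=0$ in the second. The operator

$$(\partial_x-e)(\partial_{y_2}-\partial_{y_1})-(r_2-r_1)\,\partial_{y_1}\partial_{y_2}$$

therefore annihilates the characteristic function, and hence every $H(\cdot,\tau;g)$. So $\dim\mathcal A(z)=1$, the maximum for $n=3$. The first case has mean-reverting factors when $r_1+r_2>0$. The second allows both correlations to be negative.

The bound is a worst case, and other parameter values leave nothing open. With any number of factors, the curve $p(s)$ of Appendix III has components $1$ and $1/(\omega_j\cot(\omega_js/2)-r_j)$. If the $\omega_j$ are linearly independent over the rationals, the functions $e^{i\omega_js}$ are algebraically independent. No nonzero quadratic form then vanishes on $p$, and $\mathcal A(z)$ is a single point.

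## IV. Conclusion

A smooth, diffusive SPD function whose short-dated smile reveals the state comes close to specifying a dynamic model. For locally bounded states it excludes jumps and leaves at most $(n-1)(n-2)/2$ coefficients free. From three state variables onward, that freedom can be real. It can hide the number of sources of risk, the correlation between price and variance, and the value of forward-start options.

We have not classified the SPD functions that attain the bound. Our assumptions also exclude smiles that are singular at zero maturity, as in jump and rough-volatility models, and factors that are invisible in the short-dated smile.

## Appendix

### I. Proof of Lemma 1

Let $L=b'\nabla+\frac12\operatorname{tr}(a\nabla^2)$ have smooth coefficients, and let $k_0$ have degree at most one in $u$. The formal series $\log(e^{tL}e^{k_0})=\sum_jk_jt^j$ satisfies

$$(j+1)k_{j+1}=Lk_j+\tfrac12\sum_{i+l=j}\nabla k_i'\,a\,\nabla k_l. \tag{A1}$$

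By induction, $k_j$ has degree at most $j+1$ in $u$.

*Case (b).* Local parabolic regularity (Friedman (1964)) shows that $H$ is smooth on $U\times[0,\infty)$ and solves $\partial_\tau H=LH$. Its Taylor series is $e^{\tau L}g$. Thus $M=e^{\tau L}e^{ux}$, and (A1) applies.

*Case (a).* Differentiating the Black-Scholes formula twice in the strike (Gatheral and Jacquier (2014)) gives the density of the terminal log price:

$$\frac{e^{-d^2/2}}{\sigma\sqrt{2\pi\tau}}\left[\Big(1-\frac{(\xi-x)\sigma_\xi}{\sigma}\Big)^2-\frac{\tau^2\sigma^2\sigma_\xi^2}4+\tau\sigma\sigma_{\xi\xi}\right],\qquad d=\frac{\xi-x}{\sigma\sqrt\tau}+\frac{\sigma\sqrt\tau}2.$$

Put $\delta=(\xi-x)/\sigma(z,\xi,0)$. The density equals $(2\pi\tau)^{-1/2}e^{-\delta^2/2\tau}$ times a smooth function that is positive at $\xi=x$, $\tau=0$. The part of $g$ supported away from $x$ therefore contributes a smooth function with zero Taylor series.

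Near $x$, use $\delta$ as the variable of integration and write $\xi=\Xi(z,\delta)$. The remaining contribution is a Gaussian average, with variance $\tau$, of $g(\Xi)G(z,\delta,\tau)$. Here $G$ is smooth, compactly supported in $\delta$, and positive at $\delta=\tau=0$. This average is smooth up to $\tau=0$, and

$$M=\Big[e^{t\partial_\delta^2/2}\,e^{u\Xi+\log G}\Big]_{\delta=0,\;t=\tau}.$$

Apply (A1) with $L=\partial_\delta^2/2$. The extra powers of $\tau$ in $G$ preserve the degree bound, so Assumption 1 holds.

The top-degree terms of (A1) give $c_1=\Xi_\delta^2/2$ and, for $j\ge2$,

$$c_j=\frac{(\Xi_\delta)^j\,\partial_\delta^j\Xi}{j!}+\text{a polynomial in lower derivatives of }\Xi,$$

all at $\delta=0$. Since $\Xi_\delta=\sigma(z,x,0)>0$, the vector $(c_0,\dots,c_j)$ is related to the $j$-jet of $\Xi$ by a triangular diffeomorphism. Inverting $\delta=(\xi-x)/\sigma$ relates that jet in the same way to $(x,\sigma,\dots,\partial_\xi^{j-1}\sigma)$. This proves the last assertion. ∎

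### II. Proof of Theorem 1(i) and (ii)

Let $\Gamma\subset U$ be a compact convex set containing the stopped state, which we write simply as $Z$. Constants $C$ may depend on $f$ and $\Gamma$.

Give the monomial $u^p\tau^j$ the *weight* $p-j$. By Assumption 1, all terms of $K$ have weight at most one, and all terms of $\partial_\tau K$ have weight at most two.

If $\ell$ is a linear functional of finitely many coefficients of a formal series, we call $P(z)=\ell(M(z))$ a *portfolio* and put $\dot P(z)=\ell(\partial_\tau M(z))$.

**Lemma 2.** *For every portfolio, $P(Z_t)-\int_0^{t\wedge\zeta}\dot P(Z_s)\,ds$ is a martingale. The same holds for $P=H(\cdot,\tau;g)$ and $\dot P=\partial_\tau H(\cdot,\tau;g)$.*

*Proof.* By linearity it suffices to treat $P=F(\cdot,0)$ and $\dot P=\partial_sF(\cdot,0)$, where $F(z,s)=\partial_\tau^jH(z,\tau+s;g)$.

The process $F(Z_t,T-t\wedge\zeta)$, $t\le T$, is a martingale. For $j=0$ this follows from (1). For $j>0$, differentiate in $\tau$, using the boundedness of the derivatives on compact sets.

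Take $T=t+h$. On $\{\zeta>t\}$ we obtain

$$\big|E[P(Z_{t+h})-P(Z_t)\mid\mathcal F_t]-h\dot P(Z_t)\big|\le Ch^2+Ch\,Q(t<\zeta<t+h\mid\mathcal F_t).$$

Sum over a partition of mesh $h$. The total expected error is $O(h)$, and the Riemann sums converge boundedly. ∎

The next lemma is the main step. It constructs portfolios that detect a move of the state in any direction.

**Lemma 3.** *Let $r\in\{1,2\}$. There are portfolios $P_{z_0}$, $z_0\in\Gamma$, that use a fixed finite set of coefficients with multipliers continuous in $z_0$, such that for $z\in\Gamma$,*

$$P_{z_0}(z_0)=0,\qquad P_{z_0}(z)\ge|z-z_0|^{2r},\qquad|\dot P_{z_0}(z)|\le C|z-z_0|^{2r-2}.$$

*Proof.* Write $\Delta_j=c_j(z)-c_j(z_0)$. There are $N$ and $\kappa>0$ such that

$$\sum_{j\le N}\Delta_j^{2r}\ge\kappa|z-z_0|^{2r}\quad\text{on }\Gamma\times\Gamma. \tag{A2}$$

Otherwise, choose for each $N$ a pair violating (A2) with $\kappa=1/N$, and pass to a convergent subsequence. The limit gives either two distinct points at which all the $c_j$ agree, or a unit vector orthogonal to every $\nabla c_j$ at one point. Both contradict Assumption 2.

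Let $B_m(z)$ be $(2r)!$ times the coefficient of $u^{2r(m+1)}\tau^{2rm}$ in

$$M(z)/M(z_0)=\exp\{K(z)-K(z_0)\}.$$

For fixed $z_0$ this is a portfolio. It is also a finite sum of products of coefficients of $K(z)-K(z_0)$, each of which is $O(|z-z_0|)$. The total weight is $2r$, so each product contains at least $2r$ factors of weight one. These are factors $\Delta_j$.

Suppose that all the weight-one factors in a product have $j\ge m$. They then exhaust the available power $\tau^{2rm}$. Every term of lower weight carries a positive power of $\tau$, so none is present. The resulting contribution to $B_m$ is exactly $\Delta_m^{2r}$.

Every other product contains some $\Delta_j$ with $j<m$ and at least $2r-1$ further factors. By Young's inequality, for each $\eta>0$,

$$B_m\ge\Delta_m^{2r}-\eta|z-z_0|^{2r}-C_{m,\eta}\sum_{j<m}\Delta_j^{2r}.$$

For $m=N,N-1,\dots,0$ in turn, choose

$$\lambda_m=1+\sum_{m<l\le N}\lambda_lC_{l,\eta_l},\qquad\eta_m=\frac{\kappa}{2(N+1)\lambda_m}.$$

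Then (A2) gives $\sum_m\lambda_mB_m\ge\frac\kappa2|z-z_0|^{2r}$. Put $P_{z_0}=\frac2\kappa\sum_m\lambda_mB_m$.

Finally, $\dot B_m$ is a multiple of a coefficient of weight $2r$ in $\partial_\tau K(z)\exp\{K(z)-K(z_0)\}$. The first factor has weight at most two. Each product therefore contains at least $2r-2$ factors that are $O(|z-z_0|)$. ∎

*Continuity.* Apply Lemma 2 conditionally on $\mathcal F_t$ to $P_{Z_t}$. This gives

$$E[|Z_{t+h}-Z_t|^{2r}\mid\mathcal F_t]\le C\int_t^{t+h}E[|Z_s-Z_t|^{2r-2}\mid\mathcal F_t]\,ds.$$

Taking $r=1$ and then $r=2$, we find

$$E[|Z_{t+h}-Z_t|^2\mid\mathcal F_t]\le Ch,\qquad E[|Z_{t+h}-Z_t|^4\mid\mathcal F_t]\le Ch^2. \tag{A3}$$

Since $Z$ is càdlàg, Kolmogorov's criterion shows that it is continuous.

*The Itô property.* The gradients of the coefficients of $M$ span $\mathbb R^n$, because a vector annihilating $\nabla M$ also annihilates $\nabla K$ and every $\nabla c_j$. By compactness, finitely many coefficients suffice on $\Gamma$. For each coordinate $i$ there is thus a continuous family of portfolios whose gradient at $z_0$ is the $i$th unit vector. Taylor's formula, Lemma 2, and (A3) give

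$$|E[Z_{t+h}-Z_t\mid\mathcal F_t]|\le Ch.$$

The processes $Ct\pm Z_t^i$ are therefore submartingales. By the Doob-Meyer decomposition, $Z$ is a continuous martingale plus a Lipschitz process. By (A3), the brackets of the martingale part are also Lipschitz. Hence $Z$ is an Itô process.

*The pricing equation.* Compare Itô's formula for $H(Z_t,\tau;g)$ with Lemma 2. For each fixed $(g,\tau)$, this gives (3) almost everywhere. A countable dense set of pairs suffices, because $g\mapsto H(\cdot,\cdot;g)$ is continuous into $C^\infty$ by the closed graph theorem. This proves (i).

For (ii), Itô's formula and (3) make $H(Z_t,T-t;g)$ a bounded local martingale with terminal value $g(x_T)$. ∎

### III. Proof of Theorem 1(iii), (iv) and Corollary 1

*The count.* Let $(b,A)$ be the difference of two elements of $\mathcal A(z)$. Expand (3) at $\tau=0$ and divide by $M$ to obtain

$$\tfrac12\nabla K'A\nabla K+\tfrac12\operatorname{tr}(A\nabla^2K)+b'\nabla K=0. \tag{A4}$$

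Put $p(s)=\sum_j\nabla c_j(z)s^j$. The weight-one part of $\nabla K$ is $u\,p(u\tau)$. Only the first term of (A4) has a part of weight two, so

$$p(s)'A\,p(s)=0. \tag{A5}$$

If $A=0$, the weight-one part of (A4) gives $b'p=0$, and Assumption 2 gives $b=0$. Thus $\alpha$ determines $\beta$.

The components of $p$ span an $n$-dimensional space $V$ of formal power series. Choose a basis $e_0,\dots,e_{n-1}$ with orders of vanishing $m_0<\dots<m_{n-1}$. The $2n-1$ products

$$e_0e_0,\ e_0e_1,\ \dots,\ e_0e_{n-1},\ e_1e_{n-1},\ \dots,\ e_{n-1}e_{n-1}$$

have strictly increasing orders. The span $V^2$ of all products therefore has dimension at least $2n-1$. Since $A\mapsto p'Ap$ maps the symmetric matrices onto $V^2$, its kernel has dimension at most $n(n+1)/2-(2n-1)$. This proves (iii).

*Equality.* Part (iv) is trivial for $n\le2$, so let $n\ge3$. Equality in (4) implies that $\dim V^2=2n-1$ and that every solution of (A5) is the matrix part of a direction in $\mathcal A(z)$. The sums $m_i+m_j$ then take only $2n-1$ values, so the $m_i$ form an arithmetic progression.

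Let $V_i=\operatorname{span}(e_i,\dots,e_{n-1})$. The elements of $V^2$ of order at least $m_{n-1}+m_i$ form a space of dimension $n-i$, which must equal $e_{n-1}V_i$. This space contains $e_{n-2}V_{i+1}$. With $q=e_{n-2}/e_{n-1}$, we get $qV_{i+1}\subset V_i$. Hence the series $e_{n-1}q^j$, $0\le j\le n-1$, form a basis of $V$.

In this basis, $p'\alpha p=e_{n-1}^2R(q)$ for a real polynomial $R$ of degree at most $2n-2$. If $\alpha$ is positive semidefinite, then $R\ge0$ on the real line. So $R$ is a sum of two squares of real polynomials of degree at most $n-1$. These define a positive semidefinite $\tilde\alpha$ of rank at most two such that $\tilde\alpha-\alpha$ satisfies (A5). This proves (iv). ∎

*Corollary 1(a).* For $n\le2$, the argument above shows that the homogeneous version of (3) has only the zero solution at every state. Locally, a finite subsystem therefore has a smooth left inverse. A partition of unity gives smooth functions $(b,a)$ on $U$ that equal the solution of (3) wherever one exists.

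The set on which a positive semidefinite solution exists is closed in $U$, so the continuous process $Z$ stays in it. Near this set $a$ is positive definite. Thus $Z$ solves a stochastic differential equation with locally Lipschitz coefficients $b$ and $a^{1/2}$, and its law is unique.

*Corollary 1(b).* A nonzero solution $A$ of (A5) is nonsingular when $n=3$. Otherwise its quadratic form would factor into two complex linear forms. One of them would vanish on $p$, contrary to Assumption 2.

The first two coefficients of (A5) give $\nabla c_0'A\nabla c_0=\nabla c_0'A\nabla c_1=0$. A nonsingular quadratic form in three variables cannot vanish on a plane, so $\nabla c_1'A\nabla c_1\ne0$. The variance rate $4\nabla c_1'\alpha\nabla c_1$ therefore separates the points of $\mathcal A(z)$. ∎

### IV. Proofs for the Index

Put $p_i(s)=1/(1+\gamma_is)$. For a symmetric matrix $A$,

$$p(s)'A\,p(s)\equiv0\iff A\in\mathcal N. \tag{A6}$$

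Indeed, the double poles force $A_{ii}=0$, so we may write $A_{ij}=(\gamma_i-\gamma_j)J_{ij}$ with $J$ antisymmetric. Since $s(\gamma_i-\gamma_j)p_ip_j=p_j-p_i$, we have

$$s\,p'Ap=-2\sum_ip_i\sum_jJ_{ij}.$$

The $p_i$ are linearly independent, which proves (A6).

**Proof of Theorem 2.** We begin with (ii). Fix $\lambda>0$ and let $\chi_i(t)=\lambda p_i(\lambda(T-t))$, so that $d\chi_i/dt=\gamma_i\chi_i^2$. In an admissible market, the proportional drift of $\exp(-\sum_i\chi_iS_i)$ is

$$-\sum_i\gamma_i\chi_i^2S_i+\tfrac12\chi'\alpha_t\chi,$$

which vanishes by (A6). The process is bounded, and so

$$E[e^{-\lambda x_T}\mid\mathcal F_t]=\exp\Big(-\sum_i\frac{\lambda S_i(t)}{1+\gamma_i\lambda(T-t)}\Big). \tag{A7}$$

Matrices in $\mathcal N$ have zero diagonal, so the same calculation applies to each stock alone. Laplace transforms determine the conditional laws, which proves (ii). In particular, each $S_i$ is a square-root diffusion, and hence a martingale with moments of all orders.

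For (i), Lemma 1(b) applies, with $K=\sum_iS_iu/(1-\gamma_iu\tau)$. Thus $c_j=\sum_i\gamma_i^jS_i$, and Assumption 2 follows from the Vandermonde determinant.

For $A\in\mathcal N$, the operator $\operatorname{tr}(A\nabla^2)$ annihilates (A7). For any test function $\varphi$ on $U$, the signed measure $\int\operatorname{tr}(A\nabla^2\varphi)(S)f(S,\tau;\cdot)\,dS$ then has zero Laplace transform and so vanishes. The operator therefore annihilates every $H(\cdot,\tau;g)$. Hence $\mathcal A(S)$ contains $\{0\}\times(D(S)+\mathcal N)$, and (4) forces equality.

For (iii), let $S\ge0$ be nonzero. The polynomial $p'D(S)p\,\prod_j(1+\gamma_js)^2$ is nonnegative, has degree $2n-2$, and equals $v$ at zero. For real $s$ it factors as

$$v\prod_{k=1}^{n-1}|1+w_ks|^2,\qquad\operatorname{Im}w_k\ge0.$$

Define complex numbers $a_i(S)$ by the partial-fraction expansion

$$\sum_i\frac{a_i}{1+\gamma_is}=\sqrt v\;\frac{\prod_k(1+w_ks)}{\prod_j(1+\gamma_js)}. \tag{A8}$$

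The matrix $\alpha_{ij}=\operatorname{Re}(a_i\bar a_j)$ satisfies $p'\alpha p=p'D(S)p$. By (A6) it lies in $D(S)+\mathcal N$, and in particular $|a_i|^2=2\gamma_iS_i$.

The unordered roots $w_k$ are continuous in $S$. So the $a_i$ are continuous on the closed orthant, with $a_i(0)=0$. The equation

$$dS_i=\operatorname{Re}a_i(S^+)\,dW_1+\operatorname{Im}a_i(S^+)\,dW_2$$

has continuous coefficients of at most linear growth, and hence a global weak solution. Each $S_i$ has variance rate $2\gamma_iS_i^+$ and therefore stays nonnegative. This market is admissible. ∎

**Proof of Theorem 3.** At the initial state, $D=(2/n)I$ and $v=2$. Let $\gamma$ be the vector of the $\gamma_i$ and $\bar\gamma\in[1,2]$ their mean. Expanding $p'\alpha p=p'Dp$ at zero gives

$$\mathbf 1'\alpha\mathbf 1=v,\qquad\mathbf 1'\alpha\gamma=v\bar\gamma.$$

The correlation of $x$ and $v$ is therefore $\bar\gamma\,(v/\gamma'\alpha\gamma)^{1/2}$.

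Any of the $w_k$ in (A8) may be replaced by its conjugate, and the resulting $\alpha$ still lies in $D+\mathcal N$. Differentiating (A8) at zero gives

$$\gamma'\alpha\gamma=\Big|\sum_ia_i\gamma_i\Big|^2=v(\bar\gamma^2+b^2),\qquad b=\sum_k\pm\operatorname{Im}w_k.$$

The correlation is $\bar\gamma/(\bar\gamma^2+b^2)^{1/2}$. We show that $|b|$ can be made both small and large. The numbers $w_k$ and $\bar w_k$ are the zeros of

$$F_n(w)=\frac1n\sum_i\frac1{(w-\gamma_i)^2}=\frac{\prod_k(w-w_k)(w-\bar w_k)}{\prod_i(w-\gamma_i)^2}.$$

As $n\to\infty$, $(w-1)(w-2)F_n(w)\to1$ uniformly outside any complex neighborhood of $[1,2]$. Hence $\max_k\operatorname{Im}w_k\to0$. Choosing each sign opposite to the running sum gives $|b|\le\max_k\operatorname{Im}w_k$, so the correlation tends to one.

In the other direction, for every complex $\omega$,

$$\lim_{R\to\infty}\int_{-R}^R\log\frac{|w-\omega|^2}{w^2}\,dw=2\pi|\operatorname{Im}\omega|.$$

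It follows that

$$\lim_{R\to\infty}\int_{-R}^R\log\Big\{F_n(w)\big[(w-\bar\gamma)^2+1\big]\Big\}\,dw=2\pi\Big(1+\sum_k\operatorname{Im}w_k\Big).$$

The integrand is nonnegative by Jensen's inequality, since the variance of the $\gamma_i$ is less than one. On $[1,2]$ it is at least $\log n$, since some $\gamma_i$ lies within $1/n$ of $w$. Taking all signs positive gives $b\ge(\log n)/(2\pi)-1$, so the correlation tends to zero.

Mix each of these two matrices with a small amount of $D$, and interpolate between the results. For large $n$ this gives a positive definite matrix $D(S(0))+A$, with $A\in\mathcal N$, whose correlation is $\rho$.

Let $0\le\varphi\le1$ be a smooth cutoff with $\varphi(S(0))=1$ and sufficiently small support. Then $D(S^+)+\varphi(S)A$ is continuous and positive semidefinite. A driftless weak solution with this covariance is the required market. ∎

**Proof of Theorem 4.** In (6), take $J_{12}=J_{23}=J_{31}=1$, extend antisymmetrically, and set the other entries to zero. Then

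$$\gamma'A\gamma=-2(\gamma_1-\gamma_2)(\gamma_2-\gamma_3)(\gamma_3-\gamma_1)\ne0.$$

Choose a smooth $\varphi\ge0$ with compact support in $U$ and $\varphi(S(0))>0$, small enough that $D(S)\pm\varphi(S)A$ is positive definite on $U$. Take a weak solution of

$$dS=\big[D(S^+)+\tanh(Y)\,\varphi(S)A\big]^{1/2}dB,$$

where $(B,Y)$ is an $(n+1)$-dimensional Brownian motion starting at zero. Let $Q^\mu$ be the equivalent measure with density $\exp(\mu Y_T-\mu^2T/2)$. Under each $Q^\mu$, the process $B$ remains a Brownian motion, so $S$ is admissible.

By (A7), the conditional second and fourth cumulants of $x_{T+h}-x_T$ given $\mathcal F_T$ are $hv_T$ and $24h^3\sum_i\gamma_i^3S_i(T)$. The conditional mean is zero. Consequently

$$E^\mu(x_{T+h}-x_T)^4=24h^3\sum_i\gamma_i^3S_i(0)+3h^2E^\mu v_T^2.$$

Since $v$ is a square-integrable martingale with variance rate $4\gamma'\alpha_t\gamma$,

$$E^\mu v_T^2=v_0^2+8T\sum_i\gamma_i^3S_i(0)+4\,\gamma'A\gamma\;E^\mu\!\int_0^T\tanh(Y_t)\,\varphi(S_t)\,dt.$$

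We have $E^\mu|S_t-S_0|^2=v_0t$ for every $\mu$. Hence $E^\mu\int_0^T\varphi(S_t)\,dt$ is bounded below by a positive constant that does not depend on $\mu$. Also $E^\mu\int_0^T|\tanh Y_t\mp1|\,dt\to0$ as $\mu\to\pm\infty$. The last expectation in the display is therefore positive for large positive $\mu$ and negative for large negative $\mu$.

Two of the measures thus give $x_{T+h}-x_T$ different laws. Call prices at all strikes determine a law, so some forward-start call has different prices under them. ∎

## References

Aït-Sahalia, Yacine, Chenxu Li, and Chen Xu Li, 2021, Implied stochastic volatility models, *Review of Financial Studies* 34, 394–450.

Aït-Sahalia, Yacine, and Andrew W. Lo, 1998, Nonparametric estimation of state-price densities implicit in financial asset prices, *Journal of Finance* 53, 499–547.

Albin, J. M. P., 2008, A continuous non-Brownian motion martingale with Brownian motion marginal distributions, *Statistics and Probability Letters* 78, 682–686.

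Alòs, Elisa, Jim Gatheral, and Radoš Radoičić, 2020, Exponentiation of conditional expectations under stochastic volatility, *Quantitative Finance* 20, 13–27.

Armstrong, John, and Andrei Ionescu, 2023, Gamma hedging and rough paths, arXiv:2309.05054.

Bachoc, Christine, Oriol Serra, and Gilles Zémor, 2017, An analogue of Vosper's theorem for extension fields, *Mathematical Proceedings of the Cambridge Philosophical Society* 163, 423–452.

Berestycki, Henri, Jérôme Busca, and Igor Florent, 2004, Computing the implied volatility in stochastic volatility models, *Communications on Pure and Applied Mathematics* 57, 1352–1373.

Breeden, Douglas, and Robert H. Litzenberger, 1978, Prices of state-contingent claims implicit in option prices, *Journal of Business* 51, 621–651.

Carr, Peter, and Liuren Wu, 2003, What type of process underlies options? A simple robust test, *Journal of Finance* 58, 2581–2610.

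Choi, Man-Duen, Tsit-Yuen Lam, and Bruce Reznick, 1995, Sums of squares of real polynomials, *Proceedings of Symposia in Pure Mathematics* 58(2), 103–126.

Christoffersen, Peter, Steven Heston, and Kris Jacobs, 2009, The shape and term structure of the index option smirk, *Management Science* 55, 1914–1932.

Collin-Dufresne, Pierre, and Robert S. Goldstein, 2002, Do bonds span the fixed income markets? Theory and evidence for unspanned stochastic volatility, *Journal of Finance* 57, 1685–1730.

Cox, John, and Stephen Ross, 1976, The valuation of options for alternative stochastic processes, *Journal of Financial Economics* 3, 145–166.

Davis, Mark, and Jan Obłój, 2008, Market completion using options, *Banach Center Publications* 83, 49–60.

Durrleman, Valdo, 2010, From implied to spot volatilities, *Finance and Stochastics* 14, 157–177.

Filipović, Damir, 2001, *Consistency Problems for Heath-Jarrow-Morton Interest Rate Models* (Springer, Berlin).

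Friedman, Avner, 1964, *Partial Differential Equations of Parabolic Type* (Prentice-Hall, Englewood Cliffs, NJ).

Gatheral, Jim, and Antoine Jacquier, 2014, Arbitrage-free SVI volatility surfaces, *Quantitative Finance* 14, 59–71.

Gyöngy, István, 1986, Mimicking the one-dimensional marginal distributions of processes having an Itô differential, *Probability Theory and Related Fields* 71, 501–516.

Hamza, Kais, and Fima C. Klebaner, 2007, A family of non-Gaussian martingales with Gaussian marginals, *Journal of Applied Mathematics and Stochastic Analysis*, Article 92723.

Harris, Joe, 1982, *Curves in Projective Space* (Presses de l'Université de Montréal, Montréal).

Kallsen, Jan, and Paul Krühner, 2015, On a Heath-Jarrow-Morton approach for stock options, *Finance and Stochastics* 19, 583–615.

Schönbucher, Philipp J., 1999, A market model for stochastic implied volatility, *Philosophical Transactions of the Royal Society A* 357, 2071–2092.

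Schwarz, Daniel C., 2017, Market completion with derivative securities, *Finance and Stochastics* 21, 263–284.

Tchoneteck, Arthur Steve, Tingjia Zhang, and Frederi Viens, 2026, Surface-driven stochastic volatility for commodity options: Identification of stochastic vol-of-vol and leverage from smile dynamics, arXiv:2609.27138.
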